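# When One Image Reveals Material Reflectance Under Unknown Illumination

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one noise-free image of a homogeneous convex object of known shape determines its reflectance when the distant illumination is unknown. The material is a diffuse term plus any finite number of smooth reciprocal lobes. Their profiles, and their directions in the plane of source and view, are unknown, and one specular profile is assumed non-polynomial. For log-normal illumination with angular power spectrum $l^{-\beta}$, we find a sharp transition at $\beta=2$, the exponent associated with natural scenes. At $\beta=2$, almost surely, the image of the visible hemisphere determines the whole BRDF up to scale, even if rival explanations may use any illumination. For analytic profiles it also determines the illumination, and any open patch of normals identifies the material among analytic ones.

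For $\beta>2$, and for every positive Hölder continuous illumination, the opposite holds. Every smooth BRDF close enough to a given analytic one reproduces its image exactly under some other positive illumination, outside any fixed band along the silhouette.

## 1. Introduction

Materials are usually seen under lighting that nobody has measured. Recovering the bidirectional reflectance distribution function (BRDF) from one such image is called blind reflectometry [16]. The problem looks hopeless, since the environment alone has as many unknowns as the image has measurements. Yet people judge gloss well when the lighting has real-world statistics [6], and algorithms succeed with priors built on those statistics [9, 16].

Chandraker and Ramamoorthi [2] modeled a BRDF as a sum of lobes with unknown directions and profiles. They gave uniqueness conditions for one or two lobes under a single directional source, and noted that the conditions under which the blind problem is ill-posed were unknown. We take up that question for a reciprocal form of their model, with any number of lobes.

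The answer depends on whether the illumination keeps its contrast at fine angular scales. A point source leaves a crease in the image along the boundary of its attached shadow, and the strength of the crease is the BRDF at grazing incidence. A scale-invariant environment has no point sources, but its fine structure leaves a similar trace along every such boundary. A different material could imitate this trace only if the lighting were passed through an orientation-dependent filter. For Hölder continuous lighting, the filtered version is again a valid illumination. For scale-invariant lighting, it is not even a finite measure.

For known shape and exact data, our contributions are these:

- Under positive Hölder continuous lighting, an analytic BRDF is indistinguishable from all its smooth neighbors, away from the silhouette (Proposition 1).
- Under lighting whose contrast persists at fine scales, one image determines a non-polynomial lobe material up to scale, including the number, directions and profiles of its lobes (Proposition 5). No assumption is made on the rival lighting.
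- Two suitably placed point sources, in an otherwise arbitrary environment, identify a non-polynomial analytic half-angle BRDF within its class (Proposition 3).
- For log-normal lighting and non-polynomial analytic lobe materials seen away from the silhouette, the transition from ambiguity to uniqueness occurs exactly at the spectrum $l^{-2}$ (Theorem 1).

## 2. Related Work

Ramamoorthi and Hanrahan [13] showed that lighting and BRDF can be separated up to scale, under non-degeneracy conditions, from the complete reflected light field. That requires all viewpoints. From one image, bivariate BRDFs have been estimated under known [15] and unknown [16] lighting, and a statistical BRDF model under unknown lighting [9]. Recent methods reduce the ambiguity using moving occluders [21] or several objects [22]. We know of no earlier uniqueness theorem for one image with nonparametric profiles and unrestricted rival lighting.

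Natural images [5] and the logarithms of real illumination maps [4] have approximately inverse-square power spectra. Our condition on the lighting is phrased in terms of a version of Peli's local band-limited contrast [12].

The closest mathematical problem is the joint recovery of source and attenuation in emission tomography. Natterer [11] studied it for finitely many point sources, and Stefanov [18] obtained microlocal uniqueness and non-uniqueness results. Our Lemma 1 is an analogue of the support theorem of Boman and Quinto [1], proved with moments in the manner of Strichartz [20]. Magnifying a singular measure to constrain the symbol of an operator is an idea used by De Philippis and Rindler [3]. Lemma 2 adapts Abel's method of elimination by differentiation. Our model of scale-invariant light is Kahane's multiplicative chaos [8].

## 3. Representation

**Notation:** The unit vectors $n,s,v$ are the normal, source and view, and $h=(s+v)/\|s+v\|$. We write $x_+=\max(x,0)$ and $B(s,r)$ for a ball. For a measure $\mu$ on $\mathcal S^2$, $\check\mu$ is its image under $s\mapsto -s$, and $d\mu/dL$ is the density of its absolutely continuous part with respect to $L$. A tilde marks a rival explanation of the image.

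**Setup:** An orthographic camera views a homogeneous convex object of known shape, such as a sphere. Let

$$N=\{n: n^\top v>0\},\qquad \mathcal D=\{(n,s)\in N\times\mathcal S^2 : n^\top s\ge 0\}.$$

A *reflectance* is a positive function $\rho$ on $\mathcal D$ that is smooth up to $n^\top s=0$. This excludes perfect mirrors, which can display any image. It is *analytic* if it extends real-analytically near every point of $\mathcal D$. An *illumination* is a finite non-negative measure $L$ on $\mathcal S^2$. The image is

$$T_\rho L(n)=\int \rho(n,s)\,(n^\top s)_+\,dL(s),\qquad n\in N. \tag{1}$$

**BRDF Abstraction:** A *lobe material* has the form

$$\rho=d+\sum_{\kappa}\left[f_\kappa\!\left(\frac{n^\top(v+\kappa s)}{\|v+\kappa s\|}\right)+f_\kappa\!\left(\frac{n^\top(s+\kappa v)}{\|s+\kappa v\|}\right)\right], \tag{2}$$

where $\kappa\in[0,1]$ and only finitely many profiles $f_\kappa$ are nonzero. The pairing makes (2) reciprocal. The value $\kappa=1$ gives the half-angle lobe, and $\kappa=0$ gives lobes about the source and view. The value $\kappa=3/4$ gives the directions $4s+3v$ and $3s+4v$ fitted to a fabric in [2]. We always assume:

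**(L1)** Each $f_\kappa$ is smooth on $[0,1]$, with $f_\kappa(0)=0$.

**(L2)** $\rho>0$ on $\mathcal D$.

Both denominators in (2) are at least $n^\top v$ on $\mathcal D$, so $\rho$ is a reflectance. We call the material *non-polynomial* if (L3) holds and *analytic* if (L4) holds:

**(L3)** For some $\kappa>0$, $f_\kappa$ is not a polynomial on any interval $[0,\varepsilon]$.

**(L4)** Each $f_\kappa$ is analytic on $(0,1]$, and $f_0$ is analytic on $[0,1]$.

Under (L4), $\rho$ is an analytic reflectance. Beckmann, GGX and angular Gaussian profiles satisfy both conditions, once their values at $0$ are moved into $d$.

**Illumination:** Let $s$ lie in the support of $L$, and let $\pi$ be the projection onto the plane $s^\perp$. For a Schwartz function $\Phi$ on that plane, define the local power and local contrast at scale $r$ by

$$P_r=\int\Big(1+\frac{|x-s|}{r}\Big)^{-3}dL(x),\qquad Z_r[\Phi]=\frac1{P_r}\int_{x^\top s>0}\Phi\Big(\frac{\pi x}{r}\Big)\,dL(x). \tag{3}$$

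We call $s$ a *rough direction* of $L$ if:

**(R1)** For every non-empty open cone $\Gamma\subset s^\perp\setminus\{0\}$, there is a $\Phi$ with $\hat\Phi\in C_c^\infty(\Gamma)$ such that $Z_r[\Phi]\not\to0$ as $r\to0$.

**(R2)** $\liminf_{r\to0}L(B(-s,r))/L(B(s,r))=0$.

Thus contrast persists at every orientation, and the opposite direction is comparatively dark. A point source with no point source opposite it is rough, since $Z_r[\Phi]\to\Phi(0)$.

We say $L$ is *rough in* an open set $V$ if every non-empty open subset of $V$ contains a set of rough directions of positive $L$-measure. It is *purely rough* if it has full support, $L$-almost every direction is rough, and every set $\{s:s^\top v=c\}$ is $L$-null.

## 4. Uniqueness of Blind BRDF Estimation

We begin with the ambiguous case. We then determine what rough lighting reveals about an arbitrary reflectance, and apply this to models of increasing complexity.

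### 4.1. Hölder Continuous Illumination

**Lemma 1.** *Let $\rho$ be an analytic reflectance and $u\in C_c^\infty(N)$. If $T_\rho^*u(s)=\int\rho(n,s)(n^\top s)_+u(n)\,dn$ vanishes for all $s$, then $u=0$.*

*Proof.* Take $v=(0,0,1)^\top$ and identify $N$ with the plane by $n\propto(t,y,1)^\top$. Every half-plane is the lit region of some source. Suppose $u\ne0$, and take a point of its support farthest from the origin. After an affine change of coordinates, this point is the origin and the support lies in $\{y\ge t^2\}$.

Put $\eta=b+at-y$. For small $a,b$, the hypothesis reads $\iint w\,\eta_+u\,dt\,dy=0$, where $w$ is analytic in $(a,b,t,\eta)$ near $0$ and $w(0)>0$. The region of integration shrinks to the origin as $a,b\to0$. Differentiating twice in $b$ replaces $w\eta_+$ by $w\,\delta(\eta)+w_1\mathbf 1_{\eta>0}$, with $w_1$ analytic.

Let $R_l(a,b)=\int t^lu(t,b+at)\,dt$, and let $J$ denote integration in $b$ from $-\infty$. Expanding $w$ and $w_1$ in power series gives

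$$\sum c_{ijl}\,a^ib^jR_l+\sum d_{ijlm}\,a^ib^j\,m!\,J^{m+1}R_l=0 . \tag{4}$$

Here $c_{000}\neq0$, the coefficients grow at most geometrically, and the series may be differentiated termwise.

For smooth $G(a,b)$ vanishing when $b<-a^2/4$, set $G^{[k]}(b)=J^k\partial_a^kG(0,b)$. Then $R_l^{[k]}(b)=\int t^{k+l}u(t,b)\,dt$, and

$$(aG)^{[k]}=kJG^{[k-1]},\qquad (bG)^{[k]}=(b-kJ)G^{[k]},\qquad (JG)^{[k]}=JG^{[k]}.$$

Define

$$\|G\|=\sup_{k\ge0,\ 0\le b\le\varepsilon}\varepsilon^{-k/2}e^{-kb/\varepsilon}\,|G^{[k]}(b)|.$$

The support condition gives $\|R_0\|<\infty$. Since $k\int_0^be^{ky/\varepsilon}dy\le\varepsilon e^{kb/\varepsilon}$, we have

$$\|R_l\|\le(e\sqrt\varepsilon)^l\|R_0\|,\qquad \|aG\|\le\sqrt\varepsilon\,\|G\|,$$
$$\|bG\|\le2\varepsilon\|G\|,\qquad \|m!\,J^{m+1}G\|\le\varepsilon^{m+1}\|G\|.$$

Hence (4) gives $|c_{000}|\,\|R_0\|\le C\sqrt\varepsilon\,\|R_0\|$, so $\|R_0\|=0$ for small $\varepsilon$. All moments of $u(\cdot,y)$ then vanish for $y\le\varepsilon$. So $u=0$ near the origin, a contradiction. $\square$

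Let $\|w\|_k$ denote the $C^k$ norm on $\mathcal D\cap\{n^\top v\ge1/k\}$.

**Proposition 1.** *Let $\rho$ be an analytic reflectance, let $L$ have a positive density in $C^\alpha(\mathcal S^2)$ with $0<\alpha<1$, and let $\Omega\subset N$ be compact. There are $k$ and $\varepsilon>0$ such that every reflectance $\tilde\rho$ with $\|\tilde\rho-\rho\|_k<\varepsilon$ satisfies $T_{\tilde\rho}\tilde L=T_\rho L$ on $\Omega$ for some positive $\tilde L\in C^\alpha$.*

*Proof.* We may take $\Omega$ to be a closed cap. For $w\in C^\infty(\mathcal D)$, the kernel $w\,(n^\top s)_+$ is conormal to $\{n^\top s=0\}$. So $T_w$ is a Fourier integral operator of order $-5/2$, whose principal symbol is a non-vanishing multiple of $w$. Its canonical relation is that of the Funk transform,

$$\{(n,\tau s;\ s,-\tau n):\ n\in N,\ n^\top s=0,\ \tau\ne0\},$$

and is locally a canonical graph.

Since $N$ contains no antipodal pair, a covector over $\mathcal S^2$ is related to at most one over $N$. A covector over $N$ is related to exactly two, which the antipodal map $A$ exchanges. The composition and Sobolev continuity theorems for local canonical graphs [7, §§25.2–25.3] therefore give:

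1. $T_w$ and $T_w^*$ gain $5/2$ derivatives in Sobolev spaces, locally in $N$.
2. $T_\rho T_\rho^*$ is a pseudodifferential operator of order $-5$ on $N$. It is elliptic, since its principal symbol is a sum of two positive terms.
3. If $Q$ is pseudodifferential of order $5$, with kernel compactly supported in $N\times N$, then $T_\rho^*QT_w=Q_1+A^*Q_2$, where $Q_1,Q_2$ are pseudodifferential of order $0$. Such operators are bounded on $C^\alpha$ [19, Ch. VI, §5].

By fact 2, we can choose such a $Q$ with $T_\rho T_\rho^*Q=\chi+R$, where $\chi$ is a cutoff equal to $1$ near $\Omega$ and $R$ has a smooth kernel.

We claim that $T_\rho:H^3(\mathcal S^2)\to H^{11/2}(\Omega)$ is onto. Composing it with $T_\rho^*Q$ and an extension operator gives the identity plus a compact operator, so its range is closed. A functional annihilating the range is a distribution $u$ supported in $\Omega$ with $T_\rho^*u=0$. It is smooth by fact 2 and zero by Lemma 1. This proves the claim.

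Let $S$ be a bounded right inverse, and put

$$\mathcal B_w=T_\rho^*QT_w-SRT_w .$$

Then $T_\rho\mathcal B_w=T_w$ on $\Omega$. By fact 3 and the embedding $H^3\subset C^\alpha$, $\mathcal B_w$ is bounded on $C^\alpha$. The linear map $w\mapsto\mathcal B_w$ has closed graph, because each $\mathcal B_wg$ depends continuously on $w$ as a distribution. Hence $\|\mathcal B_w\|\le C\|w\|_k$ for some $k$.

For $w=\tilde\rho-\rho$ we have $T_{\tilde\rho}=T_\rho(1+\mathcal B_w)$ on $\Omega$. Take $\tilde L=(1+\mathcal B_w)^{-1}L$. For small $\varepsilon$ this exists and is uniformly close to $L$, hence positive. $\square$

Since all nearby reflectances are possible, even the roughness of a one-parameter GGX lobe is undetermined by these data.

### 4.2. Rough Illumination and Grazing Reflectance

Sources at $s$ and $-s$ share a shadow boundary. Up to the resulting mixing, rough lighting fixes the reflectance along that boundary.

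**Proposition 2.** *Let $\rho,\tilde\rho$ be reflectances and $L,\tilde L$ illuminations, with $T_\rho L=T_{\tilde\rho}\tilde L$ on an open set $U\subset N$. Put $a=d\tilde L/dL$ and $b=d\check{\tilde L}/dL$. Then for $L$-almost every rough direction $s$ of $L$,*

$$\rho(n,s)=a(s)\,\tilde\rho(n,s)+b(s)\,\tilde\rho(n,-s)\qquad\text{for all } n\in U\cap s^\perp. \tag{5}$$

*Proof.* **Choice of $s$.** Let $\mu$ be a finite measure and $m=d\mu/dL$. The Lebesgue–Besicovitch differentiation theorem [10, Ch. 2] gives

$$|\mu-m(s)L|(B(s,r))=o\big(L(B(s,r))\big)$$

for $L$-almost every $s$. Taking $\mu$ to be area shows that

$$P_r\ge c(s)\,r^2\quad\text{for small } r,\text{ with } c(s)>0. \tag{6}$$

Write the weight in $P_r$ as a superposition of indicators of balls. Balls larger than any fixed radius contribute $O(r^3)=o(P_r)$. Hence

$$\int\Big(1+\frac{|x-s|}{r}\Big)^{-3}d|\mu-m(s)L|(x)=o(P_r). \tag{7}$$

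Fix a rough $s$ at which (6) holds and (7) holds for $\mu=\check L,\tilde L,\check{\tilde L}$. By (R2), the three densities are $0$, $a(s)$ and $b(s)$.

**Test functions.** Suppose (5) fails at $n_0$. Choose axes with $s=e_3$ and $n_0=e_2$, and write $n(t,y)\propto(t,1,-y)^\top$. Then

$$\sqrt{1+t^2+y^2}\;T_\rho L=\int k(t,y,x)\,dL(x),\qquad k=\rho\,\ell_+,\quad \ell=tx_1+x_2-yx_3 .$$

Let $\sigma(t)$ be the left side of (5) minus the right side, at $n(t,0)$. Choose $0<\delta<1$ so that $\sigma\neq0$ on $[-\delta,\delta]$ and $n([-\delta,\delta]^2)\subset U$.

Let $\Gamma=\{\tau(t,1):|t|<\delta,\ \tau>0\}$, and take any $\Phi(X)=\int\hat\Phi(\xi)e^{i\xi^\top X}d\xi$ with $\hat\Phi\in C_c^\infty(\Gamma)$. Then

$$\Phi(X)=\int\varphi(t,tX_1+X_2)\,dt,\qquad \varphi(t,y)=\int\hat\Phi(\tau t,\tau)\,e^{i\tau y}\,\tau\,d\tau .$$

Since $\tau$ stays away from $0$, we can write $\varphi/\sigma=\partial_y^3\Psi$, with $\Psi$ Schwartz and supported in $|t|<\delta$. Take $\chi\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$, and set

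$$G_r=\chi(y)\Psi(t,y/r),\qquad \Theta_r(x)=r^3\iint \partial_y^5G_r\;k\;dt\,dy .$$

Define $\tilde\Theta_r$ in the same way from $\tilde\rho$. Equality of the images gives

$$\int\Theta_r\,dL=\int\tilde\Theta_r\,d\tilde L. \tag{8}$$

**Decay.** We claim that, uniformly for $r\le 1$,

$$|\Theta_r(x)|+|\tilde\Theta_r(x)|\le C\,(1+|\pi x|/r)^{-4}. \tag{9}$$

As $k$ is Lipschitz, $\Theta_r=-r^3\iint\partial_y^4G_r\,\partial_yk$. This is $O(1)$, because $\|\partial_y^4G_r\|_{L^1}=O(r^{-3})$. It remains to treat $|\pi x|\ge 2r$.

Suppose $|x_1|\ge|x_2|/4$. The vector field $D=x_3\partial_t+x_1\partial_y$ annihilates $\ell$, so every $D^j\partial_yk$ is bounded. Substitute $\partial_y^4=x_1^{-4}(D-x_3\partial_t)^4$ and move the powers of $D$ onto $\partial_yk$. Since $\|\partial_t^jG_r\|_{L^1}=O(r)$, we get $\Theta_r=O(r^4/x_1^4)$.

Suppose instead $|x_1|<|x_2|/4$. Then $|x_2|\ge r$, and $\ell\ne0$ for $|y|\le|x_2|/2$. Split $G_r$ using the cutoff $\chi(2y/x_2)$. On the inner piece $k$ is smooth, and moving all five derivatives onto it gives $O(r^4)$. On the outer piece $|y|$ is at least a fixed multiple of $|x_2|$, so the rapid decay of $\Psi$ improves the $O(1)$ bound to $O(r^4/x_2^4)$. The same estimates apply to $\tilde\Theta_r$, which proves (9).

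**Limit.** Let $x=(rX,\sqrt{1-r^2|X|^2})$. Substituting $y=rY$, passing to the limit and integrating by parts twice in $Y$, we obtain

$$\Theta_r(\pm x)\to\int\frac{\rho(n(t,0),\pm s)}{\sigma(t)}\,\varphi(t,tX_1+X_2)\,dt,$$

uniformly for bounded $X$. The same holds with tildes. Together with (9) and the definition of $\sigma$, this gives, uniformly on $\{x_3>0\}$,

$$\Theta_r(x)-a(s)\tilde\Theta_r(x)-b(s)\tilde\Theta_r(-x)=\Phi\Big(\frac{\pi x}{r}\Big)+o(1)\Big(1+\frac{|x-s|}{r}\Big)^{-3}. \tag{10}$$

In (8), the circle $x_3=0$ contributes $O(r^4)$. Reflect the lower hemisphere onto the upper one by $x\mapsto -x$. By (7) and (9), replacing $\check L,\tilde L,\check{\tilde L}$ with $0,\ a(s)L,\ b(s)L$ costs $o(P_r)$. Then (10) yields $Z_r[\Phi]\to0$. Since $\Phi$ was arbitrary, this contradicts (R1). $\square$

### 4.3. 1-lobe and Bivariate BRDFs

**Proposition 3.** *Let $\rho=f(n^\top h)$ and $\tilde\rho=\tilde f(n^\top h)$, with $f,\tilde f$ positive and analytic on $[0,1]$ and $f$ not a polynomial. Suppose $L$ has atoms at $s_1,s_2\ne\pm v$, with $s_1^\top v\ne s_2^\top v$, and none at $-s_1,-s_2$. If $T_\rho L=T_{\tilde\rho}\tilde L$ on $N$ for some illumination $\tilde L$, then $f$ is a multiple of $\tilde f$.*

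*Proof.* Both atoms are rough and have positive measure, so (5) holds at each. Put $c_j=s_j^\top v$ and $\mu_j=\sqrt{(1+c_j)/(1-c_j)}$. Then (5) says

$$f(t)=a_j\tilde f(t)+b_j\tilde f(\mu_jt)$$

for small $t>0$. Infinitely many Taylor coefficients of $f$ at $0$ are nonzero, so $a_1+b_1\mu_1^k=a_2+b_2\mu_2^k$ for infinitely many $k$. Since $\mu_1\ne\mu_2$, we may assume $\mu_1\neq1$. A nontrivial sum of exponentials with distinct positive bases has finitely many real zeros. Hence $b_1=0$ and $f=a_1\tilde f$. $\square$

The next result concerns the bivariate model of [15, 16], which has no lobe structure. Its hypothesis on $\tilde L$ holds, for example, when all light is known to come from above the horizon and $V$ lies in the sky.

**Proposition 4.** *Let $\rho=g(n^\top h,s^\top v)$ and $\tilde\rho=\tilde g(n^\top h,s^\top v)$ be reflectances, with $g,\tilde g$ positive and analytic on $(0,1)\times(-1,1)$. Suppose $L$ is rough in a non-empty open set $V$, and $\tilde L(-V)=0$. If the images agree on $N$, then $g/\tilde g$ depends only on $s^\top v$.*

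*Proof.* Here $b=0$ almost everywhere in $V$. By (5), $g(t,c)/\tilde g(t,c)$ is constant in $t\in(0,\sqrt{(1-c)/2})$ for a dense set of $c$ in some interval. So $\partial_t(g/\tilde g)$ vanishes on an open set, and hence everywhere. $\square$

A factor depending on $s^\top v$ can be moved into the illumination, so this remaining ambiguity is real.

### 4.4. General K-lobe BRDFs

The following lemma separates the lobes in (5).

**Lemma 2.** *Let $z_0>0$. Let $q_1,\dots,q_m\ge z_0$ be smooth functions on an open interval $I$, whose logarithmic derivatives are pairwise distinct at every point. Let $E_j(t,c)=\sum_ia_{ji}(c)F_{ji}(t)$ be finite sums, with real $a_{ji}\in C^\infty(I)$ and $F_{ji}\in C^\infty[0,1]$. Suppose*

$$\sum_jE_j\big(z/q_j(c),\,c\big)=0\qquad(0<z<z_0,\ c\in I). \tag{11}$$

*Then there are an open subinterval $I'$ and $c_0\in I'$ such that, for all $j$ and all $c\in I'$, $E_j(\cdot,c)$ is a polynomial on $[0,z_0/q_j(c_0))$.*

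*Proof.* Choose $I'$ to minimize $\sum_j\dim\operatorname{span}_i(a_{ji}|_{I'})$, and rewrite each $E_j$ in a basis of this span. For each $j$, the $a_{ji}$ are now independent on every subinterval of $I'$. Let $R$ be the number of pairs $(j,i)$. If $R=0$ we are done.

For a compact subinterval $I''$, consider the entire function

$$p\mapsto\det\Big(\int_{I''}a_{ji}\,a_{j'i'}\,(q_{j'}/q_j)^p\,dc\Big)_{ji,\,j'i'} .$$

It vanishes whenever the $R$ functions $a_{ji}q_j^{-p}$ are dependent on $I''$. As $p\to\infty$ along the imaginary axis, the blocks with $j\ne j'$ tend to zero by the Riemann–Lebesgue lemma. The diagonal blocks are fixed nonsingular Gram matrices. So the function has only countably many zeros.

Letting $I''$ range over intervals with rational endpoints, we find a $p$ for which the $a_{ji}q_j^{-p}$ are independent on every subinterval. A Wronskian that vanishes identically forces dependence on some subinterval. Hence their Wronskian is nonzero at some $c_0\in I'$. It follows that the matrix of polynomials

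$$M_{k,ji}(p)=q_j^{\,p}\,\partial_c^k\big(a_{ji}q_j^{-p}\big)\big|_{c_0},\qquad 0\le k<R,$$

has a determinant $\Delta(p)$ that is not identically zero.

Let $\theta=z\partial_z$. On functions of $z/q_j(c)$, the derivative $\partial_c$ acts as $-(q_j'/q_j)\theta$, just as it acts on $q_j^{-p}$ with $p$ in place of $\theta$. Differentiating (11) $k$ times at $c_0$ therefore gives

$$\sum_{j,i}M_{k,ji}(\theta)\big[F_{ji}(z/q_j(c_0))\big]=0.$$

Multiplying by the adjugate matrix shows that $\Delta(t\partial_t)F_{ji}=0$ on $(0,z_0/q_j(c_0))$.

In particular $\Delta(k)F_{ji}^{(k)}(0)=0$ for all $k$. So the Taylor series of $F_{ji}$ is a polynomial solving the same equation. The difference between the two is a finite combination of terms $t^p\log^\nu t$ that vanishes to infinite order at $0$. It is therefore zero. $\square$

**Proposition 5.** *Let $\rho$ be a non-polynomial lobe material, $\tilde\rho$ any lobe material and $\tilde L$ any illumination. Suppose $T_\rho L=T_{\tilde\rho}\tilde L$ on an open set $U\subset N$, and assume one of the following:*

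*(a) $U=N$ and $L$ is rough in $\mathcal S^2$.*

*(b) Both materials are analytic, and $L$ is rough in a neighborhood of some direction perpendicular to a normal in $U$.*

*Then there is a $\lambda>0$ with $d=\lambda\tilde d$ and $f_\kappa=\lambda\tilde f_\kappa$ for every $\kappa$.*

*Proof.* **Grazing values.** Put $z=n^\top v$ and $c=s^\top v$. When $n^\top s=0$, the pair $(z,c)$ ranges over the half-disc $z>0$, $z^2+c^2\le1$, and $\rho$ equals

$$W(z,c)=d+\sum_\kappa F_\kappa\big(z/q_\kappa(c)\big).$$

Here

$$F_\kappa(t)=f_\kappa(t)+f_\kappa(\kappa t),\qquad q_\kappa(c)^2=1+\kappa^2+2\kappa c=1-c^2+(\kappa+c)^2 .$$

The map $f_\kappa\mapsto F_\kappa$ is injective on any interval $[0,\varepsilon]$. This is clear for $\kappa=1$. For $\kappa<1$, $F_\kappa=0$ gives $f_\kappa(t)=f_\kappa(\kappa^{2m}t)\to0$. The map is also a bijection on polynomials vanishing at $0$. So by (L3), we can fix $\kappa_*>0$ for which $F_{\kappa_*}$ is not a polynomial near $0$.

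By Proposition 2, for a dense set of $c$ in an open interval $I\subset(-1,1)$, there are numbers $a,b$ with

$$W(z,c)=a\,\tilde W(z,c)+b\,\tilde W(z,-c),\qquad 0<z<\sqrt{1-c^2}. \tag{12}$$

In case (a), $I=(-1,1)$. In case (b), the identity first holds on an interval of $z$ and extends by analyticity.

Every subinterval of $I$ contains a smaller one on which (12) holds for all $c$, with smooth $a(c)$ and $b(c)$. Indeed, suppose the two functions $\tilde W(\cdot,\pm c)$ are independent at some $c$ in the subinterval. Near that $c$, solve for $a,b$ by Cramer's rule at two fixed values of $z$, and extend (12) by continuity. Otherwise they are proportional throughout, and we take $b=0$ and $a=W(z_1,c)/\tilde W(z_1,c)$ for a fixed small $z_1$.

**Removing the opposite source.** Apply Lemma 2 to (12). The denominators are $1$ and the functions $q_\kappa(\pm c)$, for the values $\kappa>0$ present in either material. Their logarithmic derivatives are

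$$\frac{e}{2(1+ec)},\qquad e=0\ \text{ or }\ e=\pm\frac{2\kappa}{1+\kappa^2},$$

which are pairwise distinct. So, for all $c$ in a further subinterval, both $F_{\kappa_*}-a(c)\tilde F_{\kappa_*}$ and $b(c)\tilde F_{\kappa_*}$ are polynomials near $0$.

The first statement shows that $\tilde F_{\kappa_*}$ is not a polynomial near $0$. It also shows that $a(c)$ is the unique number $\lambda$ for which $F_{\kappa_*}-\lambda\tilde F_{\kappa_*}$ is one. The second statement then gives $b(c)=0$.

Since $\lambda$ does not depend on the subinterval, continuity gives $W=\lambda\tilde W$ for all $c\in I$. This holds on the whole open half-disc, by analyticity in case (b). By (L2), $\lambda>0$.

**Separating the lobes.** Letting $z\to0$ gives $d=\lambda\tilde d$. With $H_\kappa=F_\kappa-\lambda\tilde F_\kappa$, we are left with

$$\sum_\kappa H_\kappa\big(z/q_\kappa(c)\big)=0.$$

As $c\to-\kappa$, the ratio $\sqrt{1-c^2}/q_\kappa(c)$ tends to $1$. Applying Lemma 2 on short intervals close to $-\kappa$ shows that $H_\kappa$ is a polynomial on $[0,1-\varepsilon]$ for every $\varepsilon>0$, hence on $[0,1]$.

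Write $H_\kappa(t)=\sum_{k\ge1}H_{\kappa k}t^k$. Then $\sum_\kappa H_{\kappa k}\,q_\kappa(c)^{-k}=0$ for each $k\ge1$. The functions $(1+ec)^{-k/2}$ with distinct $e$ are independent, since their Taylor coefficients form a Vandermonde system. Hence every $H_\kappa$ vanishes, and $f_\kappa=\lambda\tilde f_\kappa$. $\square$

Under stronger roughness, the lighting is recovered as well. Light from $-v$ reaches no visible normal and must be excepted.

**Proposition 6.** *In case (a) of Proposition 5, suppose also that $\rho$ is an analytic lobe material and $L$ is purely rough. Then $\tilde L=\lambda L$ on $\mathcal S^2\setminus\{-v\}$.*

*Proof.* Rescale so that $\lambda=1$. By (5), for $L$-almost every $s$,

$$(1-a(s))\,W(\cdot,c)=b(s)\,W(\cdot,-c).$$

The values of $c$ for which $W(\cdot,\pm c)$ are proportional have no accumulation point in $(-1,1)$. Otherwise analyticity would give $W(z,c)=b_0(c)W(z,-c)$ for small $z$ and an interval of $c$, with $b_0$ smooth. Lemma 2 would then make $F_{\kappa_*}$ a polynomial near $0$.

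These values are therefore countable, and the corresponding directions are $L$-null. So $a=1$ almost everywhere, and $\tilde L-L$ is a non-negative measure with zero image. Every direction except $-v$ lights an open set of visible normals, so this measure is concentrated at $-v$. $\square$

## 5. Scale-Invariant Illumination

Let $Y_{lm}$ be the real orthonormal spherical harmonics and $\xi_{lm}$ independent standard Gaussians. Fix $\beta\ge2$ and an amplitude $0<\gamma<2$. We model log-radiance by

$$X=\gamma\sqrt{2\pi}\,\sum_{l\ge1}\sum_{|m|\le l}\big(l(l+1)\big)^{-\beta/4}\,\xi_{lm}Y_{lm},$$

whose power spectrum decays as $l^{-\beta}$. With $X_j$ the truncation at degree $j$, the illumination is the almost sure weak limit

$$L=\lim_{j\to\infty}L_j,\qquad dL_j=\exp\big(X_j-\tfrac12\mathbb E X_j^2\big)\,ds. \tag{13}$$

For $\beta>2$, we have $\mathbb E|X(s)-X(x)|^2\le C|s-x|^\eta$ for some $\eta>0$. By Kolmogorov's criterion, $L$ then has a positive Hölder continuous density.

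For $\beta=2$, the covariance is $\Sigma(s,x)=\gamma^2\big(\log\frac{2}{|s-x|}-\frac12\big)$, and $L$ is a subcritical Gaussian multiplicative chaos. We use three standard facts [8, 14, 17]:

**(G1)** $L(X+\psi)=e^\psi L(X)$ for smooth $\psi$ of mean zero, whenever the limit (13) exists.

**(G2)** For measurable $F\ge0$, $\ \mathbb E\int F(X,s)\,dL(s)=\int\mathbb E\,F(X+\Sigma(s,\cdot),s)\,ds$ [17, Theorem 4].

**(G3)** Almost surely, $L$ has full support, has no atoms and is singular to area. Off the diagonal, $\mathbb E[L\otimes L]\le e^{\Sigma(s,x)}\,ds\,dx$.

**Proposition 7.** *For $\beta=2$ and $0<\gamma<2$, the illumination (13) is almost surely purely rough.*

*Proof.* By (G3), $L\otimes L$ almost surely gives no mass to $\{s^\top v=x^\top v\}$. So every set $\{s^\top v=c\}$ is $L$-null.

**Condition (R2).** By (G3), $\mathbb E\int r^{-2}L(B(-s,r))\,dL(s)$ is bounded for small $r$. Fatou's lemma gives $\liminf r^{-2}L(B(-s,r))<\infty$ for $L$-almost every $s$. Singularity gives $r^{-2}L(B(s,r))\to\infty$ for $L$-almost every $s$. This proves (R2).

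**Condition (R1).** Every open cone supports a nonzero $\hat\Phi\ge0$ from a fixed countable family, expressed in a measurable frame on the sphere. The real part of such a $\Phi$ is positive at $0$.

Let $\mathbb P_s$ be the law of $X+\Sigma(s,\cdot)$. Under it, the $\xi_{lm}$ are independent Gaussians of unit variance. By (G2), it suffices to show the following for almost every $s$ and each real Schwartz $\Phi$ with $\Phi(0)>0$: the event $E=\{Z_r[\Phi]\to0\}$ has $\mathbb P_s(E)=0$. Also by (G2), we may assume that (6) and (13) hold $\mathbb P_s$-almost surely.

Choose $\psi\in C_c^\infty(s^\perp)$ with $\psi\ge0$, $\psi(0)>0$ and support in $\{\Phi>0\}$. For small $r$, let $\psi_r$ be the bump $\psi(\pi x/r)$ near $s$, minus its mean over the sphere. Subtracting the mean only rescales $e^{\psi_r}L$ and does not affect contrast.

The squared Cameron–Martin norm of $\psi_r$ is $(2\pi\gamma^2)^{-1}\int|\nabla\psi_r|^2$. It stays bounded as $r\to0$, and this is where $\beta=2$ enters. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

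$$\mathbb P_s(X+\psi_r\in A)\le C\,\mathbb P_s(A)^{1/2} \tag{14}$$

for every event $A$.

Each harmonic coefficient of $\psi_r$ tends to $0$. Approximating $E$ by events that depend on finitely many coefficients, and using (14) for the error, we get

$$\mathbb P_s(X\in E,\ X+\psi_r\notin E)\to0.$$

Now apply (14) to $A=E\cap\{|Z_r[\Phi]|>\varepsilon\}$, whose probability tends to $0$. It follows that $Z_r[\Phi](X+\psi_r)\to0$ in probability on $E$.

By (G1), this quantity equals $Z_r[\Phi e^\psi](X)$ times a factor between $e^{-\max\psi}$ and $1$. Hence $Z_r[\Phi(e^\psi-1)]\to0$ in probability on $E$. The function $\Phi(e^\psi-1)$ is non-negative, and positive near $0$. Since $P_{Mr}\le M^3P_r$ for $M\ge1$, we conclude that

$$L(B(s,Mr))/P_r\to0\quad\text{in probability on } E,\text{ for every fixed } M.$$

Let $Q_r=\int(1+|x-s|/r)^{-4}\,dL(x)$. Then $Q_r\le L(B(s,Mr))+P_r/M$, so $Q_r/P_r\to0$ in probability on $E$. Differentiating (3) gives

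$$\frac{d\log P_r}{d\log r}=3-3\,\frac{Q_r}{P_r},\qquad 0\le \frac{Q_r}{P_r}\le1.$$

Integrating, we find $\log P_r/\log r\to3$ in probability on $E$. But (6) gives $\limsup\log P_r/\log r\le2$. Hence $\mathbb P_s(E)=0$. $\square$

We can now state the main result. In it, rival explanations may use any illumination.

**Theorem 1.** *Let $L$ be the illumination (13), with $0<\gamma<2$. Let $U$ be a non-empty open set of normals whose closure lies in $N$.*

*(i) If $\beta=2$, then almost surely the following holds for all non-polynomial lobe materials $\rho$ at once. The image on $N$ determines $\rho$ up to scale among all lobe materials. If the material is analytic, this image also determines $L$ up to the inverse scale, apart from light at $-v$, and the image on $U$ alone determines $\rho$ up to scale among analytic lobe materials.*

*(ii) If $\beta>2$, then almost surely no analytic lobe material is determined up to scale by its image on $U$. Every sufficiently close reflectance produces the same image there under some positive Hölder continuous illumination.*

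*Proof.* Part (i) follows from Propositions 5, 6 and 7, since the almost sure event in Proposition 7 does not involve the material. Part (ii) is Proposition 1 with $\Omega=\overline U$. $\square$

## 6. Insights and Applications

**Application 1 - Relighting:** Under a directional source, an image samples the BRDF at a single angle between source and view. Proposition 5 instead recovers all the parameters of (2), up to one scale factor. These determine the appearance of the material under every other light and view.

**Application 2 - Mixed environments:** Take $L$ from (13) with $\beta=2$. Multiply it by a positive continuous function $g$, and add any point sources of finite total power and any non-negative integrable density. Call the result $\mu$.

By (G3) and (R2), $d\mu/dL=g$ and $d\check\mu/dL=0$ almost everywhere. By (7), the contrasts of $\mu$ and $L$ then differ by $o(1)$ at $L$-almost every direction. So $\mu$ is rough in $\mathcal S^2$, and Proposition 5 still applies. An arbitrarily weak scale-invariant component is enough.

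**Application 3 - Noise and finite bandwidth:** Real illumination is scale-invariant only over a finite range. The following result connects that case to the ideal one.

**Proposition 8.** *Let $\rho$ be an analytic non-polynomial lobe material with $d=1$, and let $L$ be purely rough. Let $\tilde\rho_j$ be lobe materials with $d=1$, a bounded number of lobes, and non-negative profiles bounded in every $C^k[0,1]$. Let $\tilde L_j$ be illuminations of bounded mass. If $T_{\tilde\rho_j}\tilde L_j\to T_\rho L$ in $L^2(N)$, then $\tilde\rho_j\to\rho$ locally uniformly on $\mathcal D$, and $\tilde L_j\to L$ weakly away from $-v$.*

*Proof.* Any subsequence has a further one along which the parameters $\kappa$ converge, the profiles converge in every $C^k$, and the illuminations converge weakly. After merging equal values of $\kappa$, the limit is a lobe material with $d=1$. For each $n$, the kernels in (1) converge uniformly in $s$, so the limit pair has the image $T_\rho L$. Propositions 5 and 6 identify the limit, with $\lambda=1$. $\square$

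The truncated illuminations $L_j$ in (13) are smooth and positive, so Proposition 1 applies to each. Their images converge to $T_\rho L$ in $L^2(N)$. For $\beta=2$, Proposition 8 therefore shows that all explanations of the full image within these bounds approach the truth as the bandwidth grows and the noise vanishes.

## 7. Discussion and Future Work

Natural illumination statistics are usually treated as a prior that selects one explanation of an image among many. For non-polynomial lobe materials under the scale-invariant model (13), they do more: only one material fits the exact image, whatever illumination is proposed. For any steeper spectrum, a whole neighborhood of an analytic material fits the image away from the silhouette.

The theory has limits. Uniqueness rests on fine detail along shadow boundaries, where a narrow lobe may be very weak. Proposition 8 gives no rate, and we offer no estimation algorithm. Polynomial profiles, such as Blinn-Phong with an integer exponent, are not covered when they are the only specular lobes. Fresnel and masking factors are not part of (2), although Proposition 2 allows them when they are smooth.

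Two questions seem the most useful to pursue. The first is whether the silhouette, which Proposition 1 omits, restores uniqueness under smooth light. The second is how quickly the ambiguity shrinks with the number of octaves over which the illumination is scale-invariant.
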